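\documentclass[letterpaper,11pt]{article}
\usepackage[title]{appendix}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tspr}{\tau_{spr}^{(P)}}

\title{A Short Pathwise Analysis of the Gossiping Insert-Eliminate Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gossiping Insert-Eliminate (GosInE) algorithm of Chawla, Sankararaman, Ganesh and Shakkottai, in which $N$ agents share the exploration of a $K$ armed bandit by recommending arms to one another. We give a one-page proof of its main regret bound, with the original constants. The proof makes one union bound over the rewards. It then uses one deterministic inequality twice: to show that the best arm spreads, and to count the later pulls of the other arms. The resulting bound holds almost surely for all agents and horizons at once. One threshold in the original statement needs a correction. It is printed as the first phase that is long enough, but is used as a phase from which all phases are long enough. We prove the theorem with the second meaning, and show that it is false with the first.
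\end{abstract}

\section{Introduction}

Agents who face the same Multi Armed Bandit (MAB) can divide the work of exploring it. Chawla, Sankararaman, Ganesh and Shakkottai \cite{gosine} showed that very little communication is needed for this. Under their GosInE algorithm, the logarithmic term in an agent's regret involves only $\lceil K/N\rceil+1$ sub-optimal arms, and the network affects only an additive constant \cite[Theorem 1]{gosine}. This paper gives a simpler proof of that theorem.

\medskip
\noindent\textbf{Model Overview} - Time is divided into phases of growing length. During a phase, each agent runs UCB on a small set of arms. It then calls a random neighbor, learns which arm that neighbor played most, and makes room for this arm in its own set. The set from which an agent plays therefore depends on the past rewards and calls of the whole network. This dependence is the main obstacle in the analysis.

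\medskip
\noindent\textbf{Key Contributions}:

\medskip
\noindent\textbf{1. A Short Proof} - The analysis in \cite{gosine} estimates the probability of a wrong recommendation in each phase, over all playing sets and histories. It then makes a second UCB analysis for the period after the sets stop changing. We need neither estimate. Our only concentration bound concerns averages of i.i.d.\ variables and does not involve the algorithm. The complete proof is Appendix \ref{app:main}, and the only result it cites is Hoeffding's inequality.

\medskip
\noindent\textbf{2. A Pathwise Bound} - The same proof shows that one integrable random variable bounds the excess over the logarithmic term, for every agent and every horizon (Theorem \ref{thm:main}). The additive term $K/4$ of \cite{gosine} is not needed.

\medskip
\noindent\textbf{3. The Phase Length Threshold} - The statement and the proof in \cite{gosine} give different meanings to one threshold. We use the meaning that their proof requires. Theorem \ref{thm:counter} shows that the bound fails with the other one. This counterexample plays no part in the proof of Theorem \ref{thm:main}.

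\section{Problem Setup}

The model is that of \cite{gosine}. We write $[n]=\{1,\dots,n\}$ and $m=\lceil K/N\rceil$.

\medskip
\noindent\textbf{Arms of the MAB} - There are $N\ge2$ agents and $K\ge2$ Bernoulli arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gap of arm $k$ is $\Delta_k=\mu_1-\mu_k\le1$. In each slot $t=1,2,\dots$, agent $i$ pulls an arm $I_t^{(i)}$. Rewards are independent across pulls and agents.

\medskip
\noindent\textbf{Network among Agents} - Let $P$ be an $N\times N$ stochastic matrix. A call by agent $i$ reaches an agent drawn from $P(i,\cdot)$, independently of all other randomness. The number of calls is governed by a non-decreasing budget $(B_t)$.

\medskip
\noindent\textbf{Performance Metric} - The regret of agent $i$ at horizon $T$ is $R_T^{(i)}=\sum_{t=1}^T(\mu_1-\mu_{I_t^{(i)}})$.

\section{Synchronous GosInE Algorithm}

We recall Algorithm 1 of \cite{gosine}. Ties may be broken in any way.

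\medskip
\noindent\textbf{Input Parameters} - The inputs are the budget, a UCB parameter $\alpha$ and a number $\varepsilon>0$. Phase $j\ge0$ consists of the slots $A_{j-1}<t\le A_j$, where $A_{-1}=0$ and
\begin{equation}\label{eq:A}
A_j=\max\Big(\min\{t:B_t\ge j\},\ \lceil(1+j)^{1+\varepsilon}\rceil\Big).
\end{equation}
This sequence is non-decreasing, with $A_0=1$ and $A_1\ge3$.

\medskip
\noindent\textbf{Initialization} - Agent $i$ has a fixed \emph{sticky} set, made of the arms $(i-1)m+1,\dots,im$ modulo $K$. In particular, arm $1$ is sticky for agent $1$. The playing set $S_j^{(i)}$ in phase $j$ consists of the sticky set and the arms in two extra places, so $|S_j^{(i)}|\le m+2$. We say that the agent \emph{holds} these arms. The initial contents of the extra places matter only in Theorem \ref{thm:counter}. There we use that $S_0^{(i)}\subseteq\{i,i+1,i+2\}$ modulo $K$ when $K=N$.

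\medskip
\noindent\textbf{UCB within a phase} - Let $T_k^{(i)}(t)$ count the pulls of arm $k$ by agent $i$ in slots $1,\dots,t$, and let $\widehat\mu_k^{(i)}(t)$ be their average reward. In slot $t$ of phase $j$, the agent pulls an arm $k\in S_j^{(i)}$ with the largest index
\[
\widehat\mu_k^{(i)}(t-1)+\sqrt{\frac{\alpha\ln t}{T_k^{(i)}(t-1)}}.
\]
An arm that the agent has never pulled has index $+\infty$.

\medskip
\noindent\textbf{Update at the end of a phase} - Each agent makes one call, and the agent it reaches recommends its own most played arm of the phase. If the caller holds that arm, its set does not change. Otherwise it keeps whichever of its two extra arms it played more in the phase, and replaces the other by the recommendation.

\subsection{Model Assumptions}\label{sec:assumptions}

We work under the assumptions of \cite{gosine}. Appendix \ref{app:assumptions} explains their role.

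\medskip
\noindent\textbf{(A.1)} $P$ is irreducible.

\medskip
\noindent\textbf{(A.2)} $B_t/\ln t\to\infty$, the sequence $(A_j)$ is convex, and $\sum_{l\ge2}A_{2l}/A_{l-1}^3<\infty$.

\subsection{Regret Guarantee}

In the \emph{rumor process} on $P$, only agent $1$ is informed at the start. In each round every agent makes a call, and becomes informed if it reaches an agent who was informed before that round. Let $\tspr$ be the number of rounds needed to inform everyone.

Call phase $j$ \emph{long} if
\begin{equation}\label{eq:long}
\frac{A_j-A_{j-1}}{m+2}\ \ge\ 1+\frac{4\alpha\ln A_j}{\Delta_2^2}.
\end{equation}
For $\alpha>3$, put $j^*=2\max(j_1,j_2)$, where
\[
j_1=\min\Big\{j:A_j^{2\alpha-6}>N\tbinom K2(m+1)\Big\},\qquad
j_2=\min\{j:\text{every phase }l\ge j\text{ is long}\}.
\]

\begin{theorem}\label{thm:main}
Let all agents run GosInE with $\alpha>3$, and assume \textbf{(A.1)} and \textbf{(A.2)}. There is a random variable $W$ such that, almost surely, for all $i\in[N]$ and $T\ge1$,
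\begin{equation}\label{eq:path}
R_T^{(i)}\le\Bigg(\sum_{k=2}^{m+2}\frac1{\Delta_k}\Bigg)4\alpha\ln T+W,
\end{equation}
where terms with $k>K$ are omitted, and
\begin{equation}\label{eq:W}
\E[W]\le A_{j^*}+\frac2{2\alpha-3}\sum_{l>j^*/2}\frac{A_{2l}}{A_{l-1}^3}+\E\big[A_{2\tspr}\big].
\end{equation}
In particular, the bound of \cite[Theorem 1]{gosine} holds:
\begin{equation}\label{eq:original}
\E[R_T^{(i)}]\le\Bigg(\sum_{k=2}^{m+2}\frac1{\Delta_k}\Bigg)4\alpha\ln T+\frac K4
+A_{j^*}+\frac2{2\alpha-3}\sum_{l\ge j^*/2-1}\frac{A_{2l+1}}{A_{l-1}^3}+\E\big[A_{2\tspr}\big].
\end{equation}
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

Our $j_1$ is the first entry in the maximum that defines $j^*$ in \cite{gosine}. The second entry is printed there as the first long phase. However, the proof of \cite[Proposition 3]{gosine} applies a lemma that assumes \eqref{eq:long} to every phase from $j^*/2$ on. The quantity it uses is therefore our $j_2$.

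The two definitions agree whenever a long phase is followed only by long phases. Dividing \eqref{eq:long} by $\ln A_j$ shows that this is so if $(A_j-A_{j-1})/\ln A_j$ is non-decreasing from the first long phase on. The cubic schedule $A_j=j^3$, the running example of \cite{gosine}, has this property. Section \ref{sec:lower} shows that under \textbf{(A.2)} alone the distinction is necessary.

\subsection{Proof Sketch}

The proof is in Appendix \ref{app:main}. We draw all rewards in advance, and wait for the phase $\sigma$ after which all phases are long and no confidence interval fails, for any agent, arm or sample size. From then on, an agent who holds arm $1$ cannot raise its count of an arm $k\ne1$ above $4\alpha\ln t/\Delta_k^2$. This cap is less than a $1/(m+2)$ share of a long phase, so the agent plays arm $1$ most. Arm $1$ therefore spreads at least as fast as the rumor, after which the playing sets stop changing. The same cap then bounds the regret from the at most $m+1$ other arms in each final set.

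We use confidence intervals with $\alpha-\frac12$ in place of $\alpha$. The margin absorbs the usual rounding term in the number of pulls.

\section{Lower Bound}\label{sec:lower}

A convex schedule can keep the phase length constant while $\ln t$ grows. A newly received arm is then played most in a phase merely because it is new, and it can displace the best arm. This can push the regret above the bound as printed in \cite{gosine}.

\begin{theorem}\label{thm:counter}
Suppose that $j_2$ is replaced by the index of the first long phase. Then there is an instance satisfying \textbf{(A.1)} and \textbf{(A.2)}, with $\alpha=6$, in which \eqref{eq:original} fails for some agent and horizon, however ties are broken.
\end{theorem}

The proof is in Appendix \ref{app:counter}.

\section{Related Work}

The closest work is \cite{gosine}, which builds on \cite{social}. We keep its outline: recommendations become reliable, the best arm spreads, and the sets freeze. The pigeonhole step, the coupling with the rumor process and the splitting of the freezing time into two doubled times also come from there. Our proof removes \emph{(i)} the error events indexed by playing sets and vectors of past counts, together with their estimate in \cite[Appendix C]{gosine}, \emph{(ii)} the second probabilistic UCB analysis, started at a random time, in \cite[Proposition 2]{gosine}, and \emph{(iii)} the inversion of the schedule and the nested tail sums in \cite[Proposition 3]{gosine}. The independence needed for the coupling also becomes immediate, since $\sigma$ is defined from the rewards alone.

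Newton, Ganesh and Reeve \cite{newton} study a KL-UCB variant with polynomial phases and obtain the optimal asymptotic constant, which we do not pursue. Following \cite{book}, they use a random time after which the index of the best arm is reliable. For the other arms they still bound an error probability in each phase, and they count the pulls after freezing separately. A per-phase error estimate is also used in the heterogeneous model of \cite{hetero}. The papers \cite{robust,graphs} treat the harder setting with malicious agents.

The tools we use are standard. The comparison of indices in Proposition \ref{prop:cap} is that of Auer, Cesa-Bianchi and Fischer \cite{ucb}, and drawing the rewards in advance is described in \cite{book}. Waiting until all confidence intervals hold forever, and then counting pulls deterministically, is the method of Zoghi, Whiteson, Munos and de Rijke \cite[Lemma 1 and Theorem 2]{rucb} for dueling bandits. Our observation is that in GosInE this one count controls both the recommendations and the regret.

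\section{Conclusions}

The regret bound for synchronous GosInE follows from one union bound, one cap on the number of pulls, and a comparison with rumor spreading. The argument gives the bound on almost every sample path. We have not treated the asynchronous algorithm of \cite{gosine}, whose staggered phases require a different comparison with the rumor process.

\begin{appendices}

\section{Discussion on the Assumptions in Section \ref{sec:assumptions}}\label{app:assumptions}

The assumptions serve only to make the quantities in Theorem \ref{thm:main} finite. By \textbf{(A.1)}, $\tspr$ has an exponential tail. Since $B_t/\ln t\to\infty$, we have $A_j=e^{o(j)}$, and so $\E[A_{2\tspr}]<\infty$. The series in \eqref{eq:W} converges by assumption. Finally, convexity and \eqref{eq:A} give, for $j\ge2$,
\[
A_j-A_{j-1}\ \ge\ \frac{A_j-A_1}{j-1}\ \ge\ \frac{A_j-A_1}{A_j^{1/(1+\varepsilon)}}.
\]
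The right side grows faster than $\ln A_j$, so $j_2<\infty$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Definitions and Notations}

Draw in advance, independently, the reward of the $s$th pull of arm $k$ by agent $i$, for all $i$, $k$ and $s\ge1$. Let $\bar Y_k^{(i)}(s)$ be the average of the first $s$ of these rewards. Independently of them, draw the agent $Z_j^{(i)}\sim P(i,\cdot)$ whom $i$ calls at the end of phase $j$.

Call slot $t$ \emph{bad} if
\[
\big|\bar Y_k^{(i)}(s)-\mu_k\big|>\sqrt{\frac{(\alpha-\frac12)\ln t}{s}}\qquad\text{for some }i\in[N],\ k\in[K],\ s\in[t].
\]
Let $\sigma$ be the least $j\ge j^*/2$ such that no slot after $A_j$ is bad.

\subsection{Intermediate Propositions}

\begin{prop}\label{prop:tail}
For $l>j^*/2$, we have $\Prob[\sigma\ge l]\le\frac2{2\alpha-3}A_{l-1}^{-3}$. In particular, $\sigma<\infty$ almost surely.
\end{prop}

\begin{proof}
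Hoeffding's inequality \cite{hoeffding} states that an average of $s$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2sx^2}$. Hence slot $t$ is bad with probability at most $NKt\cdot2t^{1-2\alpha}$. If $\sigma\ge l$, some slot after $A_{l-1}$ is bad, so
\[
\Prob[\sigma\ge l]\le2NK\sum_{t>A_{l-1}}t^{2-2\alpha}\le\frac{2NK}{2\alpha-3}\,A_{l-1}^{3-2\alpha}.
\]
Since $l-1\ge j_1$, we have $NK\le N\binom K2(m+1)\le A_{l-1}^{2\alpha-6}$.
\end{proof}

\begin{prop}\label{prop:cap}
If agent $i$ pulls an arm $k\neq1$ in a slot $t>A_\sigma$ while holding arm $1$, then
\[
T_k^{(i)}(t)\le\frac{4\alpha\ln t}{\Delta_k^2}.
\]
\end{prop}

\begin{proof}
Let $s=T_k^{(i)}(t-1)$. Since $t>A_1\ge3$, we have $\ln t/\Delta_k^2\ge1$. It therefore suffices to show that $s\le(4\alpha-1)\ln t/\Delta_k^2$, and we may assume $s\ge1$. Slot $t$ is not bad, so the index of arm $1$ is at least $\mu_1$, and the index of arm $k$ is at most
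\[
\mu_k+\Big(\sqrt{\alpha-\tfrac12}+\sqrt\alpha\Big)\sqrt{\frac{\ln t}s}\ \le\ \mu_k+\sqrt{\frac{(4\alpha-1)\ln t}s}.
\]
As arm $k$ was chosen, the last square root is at least $\Delta_k$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{(1) Arm $1$ is kept and recommended} - Suppose that an agent holds arm $1$ in a phase $j>\sigma$. This phase is long. Apply Proposition \ref{prop:cap} to the last pull in the phase of any other arm. It shows that this arm is pulled at most
\[
\frac{4\alpha\ln A_j}{\Delta_2^2}<\frac{A_j-A_{j-1}}{m+2}
\]
times in the phase. The agent holds at most $m+2$ arms, so arm $1$ is its unique most played arm. It therefore recommends arm $1$ and still holds it in phase $j+1$.

\medskip
\noindent\textbf{(2) Arm $1$ spreads} - Run the rumor process with the calls $(Z_{\sigma+r}^{(i)})_{i\in[N]}$ in round $r=1,2,\dots$, and let $\tau$ be its spreading time. Since $\sigma$ depends only on the rewards, it is independent of the calls, and so $\tau$ has the law of $\tspr$. Agent $1$ always holds arm $1$. By (1) and induction on $r$, every agent who is informed after $r$ rounds holds arm $1$ in phase $\sigma+r+1$. Thus, after slot
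\[
W:=A_{\sigma+\tau},
\]
all agents hold and recommend arm $1$, and no playing set changes again.

\medskip
\noindent\textbf{(3) Regret} - The first $W$ slots cost an agent at most $W$. After them it plays from a fixed set, made of arm $1$ and at most $m+1$ others. If it pulls an arm $k\ne1$ in $(W,T]$, then Proposition \ref{prop:cap}, applied to the last such pull, shows that this arm costs at most $4\alpha\ln T/\Delta_k$ up to time $T$. Summing over these arms gives \eqref{eq:path}, because $\Delta_2\le\dots\le\Delta_K$.

Since $(A_j)$ is non-decreasing, $W\le A_{2\sigma}+A_{2\tau}$. Moreover,
\[
\E[A_{2\sigma}]\le A_{j^*}+\sum_{l>j^*/2}A_{2l}\,\Prob[\sigma=l].
\]
Proposition \ref{prop:tail} now gives \eqref{eq:W}. Taking expectations in \eqref{eq:path} and enlarging the right side gives \eqref{eq:original}.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

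We send two sub-optimal arms around a cycle, one behind the other. They fill the extra places of the last agent just before a very long phase. Two shortcuts let the rumor process finish much earlier.

\begin{proof}
\textbf{(1) The instance} - Let $n$ and $H$ be large integers, with $n$ chosen first. Put $N=K=3n$, so that $m=1$. Put $\alpha=6$, $d=3000$, $J=N-12$ and
\[
A_j=1+dj+(j-J)_+^2+H(j-J)_+\qquad(j\ge0).
\]
This sequence is convex, grows quadratically, and exceeds $1+j$ for $j\ge1$. It therefore arises from \eqref{eq:A} with $B_0=0$, $B_t=\max\{j:A_j\le t\}$ and a small enough $\varepsilon$, and \textbf{(A.2)} holds. Let $\eta=1/(2N^2A_J)$, $\mu_1=\frac12+\eta$, and $\mu_k=\eta$ for $k\ge2$.

Agent $i$ always calls $i-1$, and agent $1$ always calls $N$, with three exceptions. Agent $14$ calls a uniformly chosen member of $\{5,10,13\}$. Each agent $i\in\{n+1,2n+1\}$ calls a uniformly chosen member of $\{1,i-1\}$. Then \textbf{(A.1)} holds. We consider agent $N$ at horizon $T=A_{J+1}$.

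\medskip
\noindent\textbf{(2) The right side of \eqref{eq:original}} - Phase $1$ is long, since $1000\ge1+96\ln3001$. For large $n$ we have $2\le j_1\le\lceil\sqrt N\rceil$. With the modified definition, then, $4\le j^*\le J$, and $A_{j^*}$ does not depend on $H$.

Let $G_1$ and $G_2$ be the first rounds of the rumor process in which agents $n+1$ and $2n+1$ call agent $1$. They are geometric with parameter $\frac12$, and $\tspr\le n+G_1+G_2$. We separate the term containing $H$ in $A_{2l+1}$ and in $A_{2\tspr}$. The denominators $A_{l-1}^3$ are non-decreasing in $H$ and at least $l^3$. Hence, for fixed $n$ and $H\to\infty$, the right side of \eqref{eq:original} is at most $\delta_nH+O(\ln H)$, where
\[
\delta_n=\sum_{l\ge J/2}\frac2{l^2}+\E\big[(2G_1+2G_2+12-n)_+\big].
\]
Clearly $\delta_n\to0$. It remains to show that $\E[R_T^{(N)}]\ge H/1728$ for all large $n$ and all $H$.

\medskip
\noindent\textbf{(3) An event of constant probability} - Let $\mathcal E$ be the event that
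\begin{itemize}
\item at every agent, the first $A_J$ rewards of every sub-optimal arm are $0$;
\item agent $14$ calls agents $13$, $5$ and $10$ at the ends of phases $0$, $1$ and $2$, respectively;
\item each $i\in\{n+1,2n+1\}$ calls $i-1$ at the ends of phases $i-13$ and $i-12$.
\end{itemize}
Then $\Prob[\mathcal E]\ge2^{-1}3^{-3}2^{-4}=1/864$. From now on we work on $\mathcal E$.

An arm travels along at most one link per phase. So the first three recommendations to agent $14$ are an arm in $\{13,14,15\}$, an arm $a\in\{4,\dots,7\}$ and an arm $b\in\{8,\dots,12\}$. None of the agents $14,\dots,N,1$ holds $a$ or $b$ initially, and only agent $14$ among them calls outside this group. Hence an agent $i\ge14$ cannot hold $a$ before phase $i-12$, or $b$ before phase $i-11$. Likewise, agent $14$ does not hold arm $1$ in phases $0,\dots,3$, so an agent $i$ with $14\le i\le n$ does not hold it in any phase $j\le i-11$.

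\medskip
\noindent\textbf{(4) A new arm is played most} - Let $i\ge14$, and let $(c,j)$ be $(a,i-12)$ or $(b,i-11)$, with $j\le J$. Suppose that agent $i$ holds $c$ in phase $j$. By (3), it has never pulled $c$ before. We claim that $c$ is its unique most played arm in that phase.

First, each other arm in $S_j^{(i)}$ has already been pulled at least twice. Indeed, it was held throughout phase $j-1\ge1$, which has $d$ slots. For $t\ge2$ we have $\sqrt{6\ln t}>1+\frac12\sqrt{6\ln t}$, so an arm with at most one pull has a larger index than any arm with at least four. Had the arm ended that phase with at most one pull, the phase could have contained at most $1+4+4<d$ pulls.

Second, during phase $j$ the agent never pulls an arm whose count exceeds the current count $s<d$ of $c$. This is clear if $s=0$. It is also clear for a sub-optimal arm, whose empirical mean is $0$. If the agent holds arm $1$, then $i>n$ by (3), so $t\ge n-11$. For large $n$ we then have $\sqrt{6\ln t}\,\big(s^{-1/2}-(s+1)^{-1/2}\big)>1$ for all $1\le s<d$, so $c$ again has the larger index.

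Now suppose that another arm is pulled $r\ge1$ times in phase $j$. Just before the last of these pulls its count is at least $r+1$. So $c$ has been pulled at least $r+1$ times, all in this phase. This proves the claim.

\medskip
\noindent\textbf{(5) The regret} - By (4) and induction on $i$, agent $i$ plays $a$ most in phase $i-12$ for $14\le i\le N$, and plays $b$ most in phase $i-11$ for $14\le i\le N-1$. In particular, agent $N$ plays $a$ most in phase $J$, and receives the new arm $b$ at the end of that phase. Thus $S_{J+1}^{(N)}=\{N,a,b\}$, which does not contain arm $1$. Phase $J+1$ has more than $H$ slots, and each costs $\frac12$. Therefore
\[
\E[R_T^{(N)}]\ \ge\ \Prob[\mathcal E]\cdot\frac H2\ \ge\ \frac H{1728}.
\]
Choosing $n$ large, with $\delta_n<1/1728$, and then $H$ large violates \eqref{eq:original}.
\end{proof}

\end{appendices}
\end{document}
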